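# Optimal Random-Walk MCMC Rates for Heavy-Tailed Laws on Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For heavy-tailed vector targets such as the Student law, the polynomial rate of Random-Walk Metropolis (RWM) can be made arbitrarily fast by using heavy-tailed increments. We show that this remedy fails for matrices. Consider a matrix Student or upcasted Inverse-Wishart target on $p\times q$ matrices, with fixed $p\ge q\ge2$ and $r>q-1$ degrees of freedom, and put $a=r-q+1$. We find the exact order of the smallest total variation error after $n$ steps from a warm start with bounded support. The minimum is over *all* increment laws, which may be singular and may depend on $n$. The order is $n^{-a}$ for $q=2$ and $n^{-a/2}$ for $q\ge3$, except that $n$ is replaced by $n\log n$ for $2\times2$ and $3\times3$ matrices. Thus Gaussian increments are already rate-optimal when $q\ge4$. Some RWM algorithm has finite asymptotic variance for all bounded observables if and only if $a>\min(2,q-1)$. For $p\ge3$, isotropic proposals with arbitrary state-dependent step lengths cannot beat $n^{-a/2}$ either. MpCN with scalar mixing is strictly slower than Gaussian RWM when $(p-1)(q-1)>2$.

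*Keywords:* Inverse-Wishart Distribution; Polynomial Ergodicity; Weak Poincaré Inequality.

## 1 Introduction

A law on positive definite matrices can be sampled by writing $S=x^\top x$ and running a chain on the unconstrained matrix $x$. Beskos and Kamatani (2020) call this *upcasting*. They prove that RWM is not geometrically ergodic for the upcasted Inverse-Wishart law, and they propose a matrix version of the mixed preconditioned Crank–Nicolson (MpCN) algorithm as a replacement.

Their negative result leaves room for a cheaper repair. For a Student-like target on the line with tail index $a$, Jarner and Roberts (2007) showed that increments with tail index $\eta<2$ raise the polynomial exponent of RWM from $a/2$ to $a/\eta$, which can be as large as desired. In their Section 6.1, Beskos and Kamatani mention that they tried heavy-tailed increments on an $8\times8$ example and saw no gain. We prove that, for that target, no increment law improves the order of convergence.

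The reason is geometric. A large Inverse-Wishart matrix usually has only one large eigenvalue, so the tail of the upcasted law lies in a tube of bounded width around the rank-one matrices. Long blind jumps seldom stay in this tube.

The following results hold for fixed $p\ge q\ge2$ and for targets comparable, at unit scale, with the matrix Student law of tail index $a$ (Definition 2.1). Errors are measured in total variation from a warm start with bounded support.

(i) We determine the order of the best error after $n$ steps over all increment laws, which may depend on $n$.

| Matrix size | Gaussian increments | Best increments |
|---|---|---|
| $2\times2$ | $n^{-a/2}$ | $(n\log n)^{-a}$ |
| $p\times2$, $p\ge3$ | $n^{-a/2}$ | $n^{-a}$ |
| $3\times3$ | $n^{-a/2}$ | $(n\log n)^{-a/2}$ |
| all other $p\ge q\ge3$ | $n^{-a/2}$ | $n^{-a/2}$ |

(ii) We construct increments that attain these orders, by adding a random rank-one matrix to a Gaussian one.

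(iii) We find exactly when some RWM algorithm has finite asymptotic variance for every bounded observable. For $q\ge3$ none does under the common Inverse-Wishart priors with $q$ or $q+1$ degrees of freedom.

(iv) For $p\ge3$, we show that state-dependent isotropic proposals have error at least of order $n^{-a/2}$. The vector MpCN algorithm has error at least of order $n^{-a/((p-1)(q-1))}$, so scalar mixing cannot give geometric ergodicity here.

Earlier lower bounds use the tails of the increments (Jarner and Tweedie, 2003; Andrieu et al., 2022, Section 5.2), rejection probabilities (Brown and Jones, 2022), or drift conditions for a given kernel (Brešar et al., 2025). Bounds based on increment tails weaken as those tails become heavier, whereas our bound is uniform over the increment law. Kamatani (2014) optimises over increments as the dimension grows, which is a different limit. Beskos et al. (2018) study RWM on densities concentrated near a manifold, and Livingstone (2015) studies position-dependent proposals. Our upper bounds use the weak Poincaré method of Röckner and Wang (2001), developed for Markov chains by Andrieu et al. (2023). The new ingredients are a sharp estimate for the overlap of a matrix Student density with its translates, and the rank-one construction that attains it.

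Sections 2 and 3 define the targets and kernels. Section 4 treats random walks, Section 5 treats state-dependent scales, and Section 6 concludes. Two longer proofs are in the appendices.

**Notation:** $M(p,q)$ is the space of real $p\times q$ matrices, with Frobenius norm $|\cdot|$ and balls $B(x,s)$. Singular values are $\sigma_1\ge\dots\ge\sigma_q$, and $\langle s\rangle=(1+s^2)^{1/2}$. For vectors, $|y\wedge z|$ is the area of the parallelogram they span. We write $\|\cdot\|_{\rm TV}$ for the supremum over measurable sets. Throughout,
$$p\ge q\ge2,\qquad a=r-q+1>0,\qquad \kappa=\min(2,q-1).$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p,q,r$, the target, the initial law and fixed tuning parameters. They never depend on $n$, or on a kernel over which a statement is uniform.

## 2 Heavy-Tailed Measures on $M(p,q)$

### 2.1 Reference Density

Define
$$D(x)=\det(I_q+x^\top x)^{1/2}=\prod_{i=1}^q\langle\sigma_i\rangle,\qquad D_*(x)=\prod_{i=2}^q\langle\sigma_i\rangle,\qquad t(x)=D(x)^{-(r+p)}.$$
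Singular values and $\log\langle\cdot\rangle$ are Lipschitz, so $t(x)\asymp t(y)$ when $|x-y|$ is bounded.

Under $t(x)\,dx$ we may write $x=O_1\operatorname{diag}(\sigma)O_2^\top$, where $O_1,O_2$ are independent uniform orthonormal frames, independent of $\sigma$. Up to a constant, $\sigma$ has density
$$\varpi(\sigma)=\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{p-q}\langle\sigma_i\rangle^{-(r+p)}\ \le\ \prod_i\langle\sigma_i\rangle^{1-a-2i};\tag{1}$$
see Muirhead (1982, Chapters 2–3) for the Jacobian. The inequality follows from $\sigma_i^2-\sigma_j^2\le\langle\sigma_i\rangle^2$. Consequently, for $g\ge0$, $0\le b<a+2$ and $R\ge1$,
$$\int g(\sigma_1)D_*^b\,t\,dx\lesssim\int_0^\infty g(s)\langle s\rangle^{-a-1}ds,\qquad \int_{\sigma_2>R}t\,dx\lesssim R^{-2a-2}.\tag{2}$$

### 2.2 Target Measures

**Definition 2.1.** A probability measure $\Pi(dx)=\pi(x)dx$ is of *Student type* if, uniformly in $x$,
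$$\pi(x)\lesssim t(x),\qquad \Pi(B(x,1))\gtrsim t(x).$$

**Example 2.2.** Let $\mathcal U$ and $\Psi$ be positive definite. The matrix Student density, proportional to $\det(\Psi+(x-x_0)^\top\mathcal U^{-1}(x-x_0))^{-(r+p)/2}$, is comparable with $t$. It is therefore of Student type.

**Example 2.3.** The upcasted Inverse-Wishart law $W_q^{-1}(r,\Psi)$ has density
$$\pi(x)\propto\det(S)^{-(r+p)/2}e^{-\operatorname{tr}(\Psi S^{-1})/2},\qquad S=x^\top\mathcal U^{-1}x.$$
Up to constants, this lies between two functions of the form $\prod_i\sigma_i^{-(r+p)}e^{-c/\sigma_i^2}$ with $c>0$. Hence $\pi\lesssim t$ everywhere, and $\pi\gtrsim t$ on $\{\sigma_q\ge1/(4\sqrt q)\}$.

Increase every singular value of $x$ by $1/(2\sqrt q)$. The ball of radius $1/(4\sqrt q)$ about the resulting matrix lies both in that set and in $B(x,1)$. So this law is of Student type.

From now on $\Pi$ is of Student type. For $R\ge1$, the set $A_R=\{R\le\sigma_1\le5R,\ \sigma_2\le2\}$ contains the unit neighbourhood of $\{2R\le\sigma_1\le4R,\ \sigma_2\le1\}$. Integrating $\Pi(B(x,1))\gtrsim t(x)$ over the latter set and using the formula for $\varpi$ gives
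$$\Pi(A_R)\gtrsim R^{-a}.\tag{3}$$
A *warm start* will mean a probability measure $\nu$ with bounded support and $\nu\le M\Pi$ for some $M<\infty$.

## 3 Classes of MCMC Kernels

All kernels below are $\Pi$-reversible, with Dirichlet form
$$\mathcal E(f)=\tfrac12\iint(f(y)-f(x))^2\,\Pi(dx)P(x,dy).$$
We say that $P$ *has proposal* $Q$ if $P(x,A)\le Q(x,A)$ whenever $x\notin A$. Any reversible acceptance rule is allowed.

### 3.1 Random Walks and Rank-One Mixtures

A *random-walk kernel* has a proposal $y=x+w$, $w\sim\Gamma$, where $\Gamma$ is any probability measure on $M(p,q)$. This includes random-scan updates of entries, rows or columns with fixed step laws. RWM is the case of symmetric $\Gamma$ and acceptance probability $\min\{1,\pi(y)/\pi(x)\}$.

Fix a nondegenerate centred Gaussian matrix $w_0$. Given weights $\lambda_k\ge0$ with $\sum_{k\ge1}\lambda_k\le1/2$, the associated *rank-one mixture* is the law of
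$$w=w_0+H\,\xi\eta^\top.\tag{4}$$
Here $\xi\in\mathbb R^p$ and $\eta\in\mathbb R^q$ are uniform unit vectors. The scalar $H$ is $N(0,4^k)$ with probability $\lambda_k$, and is zero with the remaining probability. The four variables are independent. Taking all $\lambda_k=0$ gives Gaussian RWM.

The RWM kernel with increments (4) is a positive operator on $L^2(\Pi)$. Indeed, the density $\gamma$ of $w$ has a nonnegative Fourier transform, and the level-set argument of Rudolf and Ullrich (2013) gives
$$\langle f,Pf\rangle_\Pi\ge\int_0^\infty\!\!\iint(f1_{\pi>u})(x)\,(f1_{\pi>u})(y)\,\gamma(y-x)\,dx\,dy\,du\ge0.$$

### 3.2 Isotropic Proposals and Vector MpCN

An *isotropic kernel* has a proposal $y=x+\ell\omega$. Here $\omega$ is uniform on the unit sphere of $M(p,q)$, and $\ell\ge0$ is independent of $\omega$, with a law that may depend arbitrarily on $x$.

*Vector MpCN* (Kamatani, 2017) treats $M(p,q)$ as $\mathbb R^d$, $d=pq$. For fixed $\rho\in[0,1)$ it proposes
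$$y=\rho^{1/2}x+(1-\rho)^{1/2}|x|\,w/|w'|,$$
where $w,w'$ are independent standard Gaussians. The Lebesgue density of this proposal is a constant multiple of
$$|x|^d\big(|x|^2+|y|^2-2\rho^{1/2}\operatorname{tr}(x^\top y)\big)^{-d}\asymp|x|^d(|x|+|y|)^{-2d}.\tag{5}$$
The acceptance probability is $\min\{1,\pi(y)|y|^d/(\pi(x)|x|^d)\}$.

## 4 Convergence Results for Random Walks

Let $L(s)=\log(e+s)$ if $p=q\in\{2,3\}$, and let $L(s)=1$ otherwise. Set
$$T(R)=R^\kappa/L(R),\qquad R_n=(nL(n))^{1/\kappa},$$
so that $T(R_n)\asymp n$.

**Theorem 4.1.** *Let $\Pi$ be of Student type and let $\nu$ be a warm start.*

1. *Uniformly over $n\ge1$ and all random-walk kernels, $\|\nu P^n-\Pi\|_{\rm TV}\gtrsim R_n^{-a}$.*
2. *For each $n$, RWM with a suitable rank-one mixture satisfies $\|\nu P^n-\Pi\|_{\rm TV}\lesssim R_n^{-a}$.*
3. *RWM with any fixed nondegenerate centred Gaussian increment law satisfies $\|\nu P^n-\Pi\|_{\rm TV}\asymp n^{-a/2}$.*
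4. *If $q=2$, RWM with one fixed rank-one mixture satisfies $\|\nu P^n-\Pi\|_{\rm TV}\lesssim n^{-a}\log^{2a}(e+n)$ for all $n$.*

### 4.1 Lower Bounds

We begin with a standard consequence of reversibility.

**Lemma 4.2.** *Suppose that $\nu\le M\Pi$, and that $f$ takes values in $[0,1]$ and vanishes on the support of $\nu$. Then*
$$\nu P^n(f^2)\le2Mn\,\mathcal E(f),\qquad \|\nu P^n-\Pi\|_{\rm TV}\ge\Pi(f^2)-2Mn\,\mathcal E(f).$$

*Proof.* We have
$$\nu P^n(f^2)=\mathbb E_\nu(f(X_n)-f(X_0))^2\le M\,\mathbb E_\Pi(f(X_n)-f(X_0))^2=2M\langle f,(I-P^n)f\rangle_\Pi.$$
Apply the spectral theorem and the inequality $1-z^n\le n(1-z)$ on $[-1,1]$. The second claim follows from the first. ∎

The next estimate holds for translations of every rank and direction.

**Lemma 4.3.** *Let $w\ne0$, $\ell=\sigma_1(w)$ and $R\ge\max(1,\ell/2)$. Then*
$$\int_{\sigma_1(x)\ge R}\min\{t(x),t(x+w)\}\,dx\lesssim R^{-a}\ell^{-\kappa}L(\ell).$$

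*Proof.* Let $u,v$ be the leading left and right singular vectors of $x$, and put $z=xv=\sigma_1u$. Let $v_0$ be a leading right singular vector of $w$. Write $\phi$ for the sine of the angle between $v$ and $v_0$, and $e$ for the normalised projection of $v_0$ onto $v^\perp$. Then $|we|\ge\ell\phi$ and $|xe|\le\sigma_2$. Define
$$\theta=\operatorname{dist}(z+wv,\ \mathbb R\,we)/|z|.$$
Since $v,e$ are orthonormal and $|z+wv|\le3\sigma_1$,
$$D(x+w)\ge|(x+w)v\wedge(x+w)e|\ge\sigma_1\theta\ell\phi-3\sigma_1\sigma_2\ge\sigma_1\theta\ell\phi-3D(x).$$
Thus $\max\{D(x),D(x+w)\}\ge\sigma_1\theta\ell\phi/4$. Also $D(x)\le\sqrt2\,\sigma_1D_*(x)$. With $\delta=6D_*(x)/\ell$, we obtain
$$\min\{t(x),t(x+w)\}\le t(x)\min\{1,\delta/(\theta\phi)\}^{r+p}.\tag{6}$$

Consider a shell $\varrho\le\sigma_1<2\varrho$ with $\varrho\ge R$. By (1), the measure of $(z,v,\sigma_2,\dots,\sigma_q)$ on this shell is at most a constant times
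$$\varrho^{-a-p}\,dz\ dv\prod_{i\ge2}\langle\sigma_i\rangle^{1-a-2i}d\sigma_i,$$
where $dv$ is the uniform law. We integrate (6) in this order, noting that $\delta$ depends only on $\sigma_2,\dots,\sigma_q$.

For fixed $v$, the condition $\theta\le\varepsilon$ places $z$ within $2\varrho\varepsilon$ of a fixed line. This part of the shell has volume $\lesssim\varrho^p\varepsilon^{p-1}$. Since $r+p>p-1$, a dyadic sum over $\theta$ gives
$$\varrho^{-p}\int_{\varrho\le|z|<2\varrho}\min\{1,\delta/(\theta\phi)\}^{r+p}dz\lesssim\min\{1,\delta/\phi\}^{p-1}.$$

Next, $\{\phi\le\varepsilon\}$ has uniform measure $\lesssim\varepsilon^{q-1}$. For $\delta\le1$, a second dyadic sum gives
$$\int\min\{1,\delta/\phi\}^{p-1}dv\lesssim\delta^{q-1}\sum_{0\le j\le1+\log_2(1/\delta)}2^{-j(p-q)}\lesssim\delta^\kappa L(\ell).$$
In the last step, the sum is bounded if $p>q$. If $p=q\ge4$, its logarithmic growth is absorbed by $\delta^{q-3}$. If $p=q\le3$, we use $1/\delta\le\ell$. The resulting bound is trivial for $\delta>1$.

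Finally, $D_*^\kappa$ is integrable in the remaining variables because $\kappa<a+2$. The shell therefore contributes $\lesssim\varrho^{-a}\ell^{-\kappa}L(\ell)$. Sum over $\varrho=2^jR$, $j\ge0$. ∎

*Proof of the lower bounds in Theorem 4.1.* For $R\ge1$ let
$$f_R(x)=\min\{1,(\sigma_1(x)/R-1)_+\}.$$
By (3), $\Pi(f_R^2)\gtrsim R^{-a}$. The symmetry of $\Pi(dx)P(x,dy)$ gives
$$\mathcal E(f)\le\iint(f(y)-f(x))^2\,1_{\{D(y)\le D(x)\}}\,\Pi(dx)P(x,dy).\tag{7}$$
On this event $\pi(x)\lesssim t(x)=\min\{t(x),t(y)\}$. For a random-walk kernel, it follows that $\mathcal E(f_R)\lesssim\int J(w)\Gamma(dw)$, where
$$J(w)=\int(f_R(x+w)-f_R(x))^2\min\{t(x),t(x+w)\}\,dx.$$

Put $\ell=\sigma_1(w)$. The integrand vanishes unless $x$ or $x+w$ has largest singular value at least $\max(R,\ell/2)$. Applying Lemma 4.3 to $w$ and $-w$ yields
$$J(w)\lesssim\min\{1,\ell^2/R^2\}\,\max(R,\ell/2)^{-a}\,\ell^{-\kappa}L(\ell)\lesssim R^{-a-\kappa}L(R).$$
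Hence, uniformly over random-walk kernels,
$$\mathcal E(f_R)\lesssim R^{-a}/T(R).\tag{8}$$
For $K\ge1$ we have $n/T(KR_n)\lesssim K^{-\kappa}\log(e+K)$. Lemma 4.2, with $R=KR_n$ and $K$ a sufficiently large constant, proves part 1.

By (2) we also have $J(w)\lesssim|w|^2R^{-a-2}$. For a fixed $\Gamma$ with finite second moment, the choice $R=K\sqrt n$ gives the lower bound in part 3. ∎

### 4.2 Upper Bounds

For a rank-one mixture, define
$$\tau_k=\min\{4^k,\ T(2^k)/\lambda_k\},$$
with $1/0=\infty$. The two terms represent the time needed to cross the scale $2^k$ by Gaussian steps and by rank-one jumps.

**Proposition 4.4.** *Let $P$ be RWM with a rank-one mixture. If $N\ge1$ and $s\ge\max(1,\tau_1,\dots,\tau_N)$, then every bounded $f$ satisfies*
$$\operatorname{Var}_\Pi f\lesssim s\,\mathcal E(f)+(2^{-aN}+s^{-a-1})\|f\|_\infty^2.$$
*The constant does not depend on $N$, $s$ or the weights.*

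The proof is in Appendix A. The next lemma is the usual passage from such an inequality to a convergence rate, written so that the weights may depend on $n$.

**Lemma 4.5.** *Let $P$ be as in Proposition 4.4. Suppose that $n,N\ge1$ and $C_1\ge1$ satisfy*
$$\tau_k\le C_1n\,2^{-(N-k)/2}\quad(1\le k\le N),\qquad 2^{aN}\le C_1n^{a+1}.\tag{9}$$
*Then, for bounded $f,g$ and $j\ge n/2$,*
$$|\operatorname{Cov}_\Pi(g,P^jf)|\lesssim2^{-aN}\|f\|_\infty\|g\|_\infty,$$
*where the constant may depend on $C_1$.*

*Proof.* Put $\varepsilon=2^{-aN}$ and $b=2a+1$. We first show that, for a constant $A$,
$$\operatorname{Var}_\Pi f\le As\,\mathcal E(f)+A\varepsilon(n/s)^b\|f\|_\infty^2,\qquad0<s\le n.\tag{10}$$
Let $i=\lceil2\log_2(n/s)\rceil$. If $s<1$ or $i\ge N$, then $\varepsilon(n/s)^b\gtrsim1$ and (10) is trivial. Otherwise apply Proposition 4.4 with $N-i$ and $C_1s$, and use
$$2^{-a(N-i)}\le2^a\varepsilon(n/s)^{2a},\qquad s^{-a-1}\le C_1\varepsilon(n/s)^{a+1}.$$

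Now let $\|f\|_\infty\le1$ and $y_j=\operatorname{Var}_\Pi(P^jf)/(2A\varepsilon)$. Positivity of $P$ gives $\mathcal E(P^jf)\le2A\varepsilon(y_j-y_{j+1})$. While $y_j\ge1$, we may take $s=ny_j^{-1/b}$ in (10), which gives
$$y_j-y_{j+1}\ge y_j^{1+1/b}/(2An).$$
By convexity, $y_{j+1}^{-1/b}-y_j^{-1/b}\ge1/(2Abn)$. Thus $y_j\le\max\{1,(2Abn/j)^b\}$.

If $n\ge4$, split $j=j_1+j_2$ with $j_1,j_2\ge n/8$, and apply Cauchy–Schwarz to $\operatorname{Cov}_\Pi(P^{j_1}g,P^{j_2}f)$. If $n<4$, then $\varepsilon\gtrsim1$ and the claim is trivial. ∎

*Proof of the upper bounds in Theorem 4.1.* Apply Lemma 4.5 with $j=n$, $g=d\nu/d\Pi$ and $f$ an indicator. It remains to choose $N$ and the weights. The second condition in (9) is immediate in each case.

For part 2, take $N=1+\lfloor\log_2R_n\rfloor$ and
$$\lambda_k=\tfrac1{14}\,2^{-(N-k)/4}\quad(1\le k\le N),\qquad\lambda_k=0\quad(k>N).$$
These weights sum to less than $1/2$. Since $T(2^N)\lesssim n$ and $L(2^N)/L(2^k)\le1+N-k$,
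$$\tau_k\lesssim n(1+N-k)\,2^{-(\kappa-1/4)(N-k)}\lesssim n\,2^{-(N-k)/2}.$$

For part 3, take $\lambda_k=0$ and $N=1+\lfloor\log_4n\rfloor$.

For part 4, take $\lambda_k=1/(4k^2)$ and choose $N\ge1$ with $2^N\asymp n/\log^2(e+n)$. Then $\tau_k\le4k^22^k\lesssim n\,2^{-(N-k)}$ for $k\le N$. ∎

### 4.3 Consequences

**Corollary 4.6.** *The upper bounds of Theorem 4.1 also hold from any fixed point $x$ with $\pi(x)>0$. For every fixed random-walk kernel and $\Pi$-almost every $x$,*
$$\limsup_{n\to\infty}R_n^a\,\|P^n(x,\cdot)-\Pi\|_{\rm TV}>0.$$

*Proof.* The density of (4) is bounded uniformly in the weights, and it is at least half the density of $w_0$. So the acceptance probability at $x$ is at least some $\alpha_x>0$, uniformly in the weights. The first accepted state is independent of the acceptance time and has density $\lesssim\pi(\cdot)/(\alpha_x\pi(x))$. Acceptance occurs by time $n/2$ except with exponentially small probability. Lemma 4.5 then gives the first claim.

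For the second, let $\nu$ be $\Pi$ conditioned on a large ball, and let $f=f_{KR_n}$ with $K$ large. Lemma 4.2 and (8) give
$$\int\frac{P^n(f^2)(x)}{\Pi(f^2)}\,\nu(dx)\le\delta_K$$
for all $n$, where $\delta_K\to0$ as $K\to\infty$. By Fatou's lemma and Markov's inequality, outside a set of $\nu$-measure at most $2\delta_K$ the ratio is below $1/2$ infinitely often. At those times the distance is at least $\Pi(f^2)/2\gtrsim(KR_n)^{-a}$. Let $K$, and then the radius of the ball, tend to infinity. ∎

The *asymptotic variance* of $\psi$ is $\lim_n n^{-1}\operatorname{Var}\sum_{j<n}\psi(X_j)$ for the stationary chain.

**Corollary 4.7.** *If $a>\kappa$, one fixed RWM kernel has finite asymptotic variance for every bounded function. If $a\le\kappa$, every random-walk kernel has infinite asymptotic variance for $\psi=1_{\{\sigma_1>K\}}$, for every $K\ge1$.*

*Proof.* If $a>\kappa$, Lemma 4.5 gives summable autocovariances. Use the kernel of part 3 when $\kappa=2$, and that of part 4 when $\kappa=1$.

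Suppose $a\le\kappa$. With sums over integers $k\le N$ such that $2^k\ge K$, set
$$f=\sum_kT(2^k)f_{2^k},\qquad\Sigma_N=\sum_k2^{-ak}T(2^k).$$
Then $\Sigma_N\to\infty$, including in the logarithmic cases. Since $\psi=1$ wherever $f>0$, we have $\operatorname{Cov}_\Pi(f,\psi)=\Pi(\sigma_1\le K)\Pi(f)\gtrsim\Sigma_N$.

For any $x,y$, the nonzero differences $|f_{2^k}(y)-f_{2^k}(x)|$ have consecutive indices, and all but the first and last equal one. Also $\sum_{j=0}^kT(2^j)\lesssim T(2^k)$. Hence
$$(f(y)-f(x))^2\lesssim\sum_kT(2^k)^2(f_{2^k}(y)-f_{2^k}(x))^2,$$
and (8) gives $\mathcal E(f)\lesssim\Sigma_N$.

Let $\mu_\psi$ be the spectral measure of $\psi-\Pi(\psi)$. If $\int(1-z)^{-1}\mu_\psi(dz)$ were finite, Cauchy–Schwarz would give $\Sigma_N^2\lesssim\mathcal E(f)\lesssim\Sigma_N$, a contradiction. The asymptotic variance equals $\int(1+z)(1-z)^{-1}\mu_\psi(dz)$ (Kipnis and Varadhan, 1986), so it is infinite. ∎

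#### 4.3.1 Examples

1. The Inverse-Wishart experiment in Section 6.1 of Beskos and Kamatani (2020) has $p=q=8$ and $r=16$. Gaussian RWM has error of exact order $n^{-9/2}$, and no increment law improves this order.
2. The prior in their volatility model is $W_2^{-1}(2,I_2)$, with $p=2$. Gaussian RWM has order $n^{-1/2}$, while the optimum is $(n\log n)^{-1}$. Even so, every random-walk kernel has infinite asymptotic variance for the tail indicators of Corollary 4.7.
3. For $q\ge3$, the condition $a>\kappa$ reads $r>q+1$. Changing the upcasting dimension $p$ does not move this threshold.

## 5 Convergence Results for State-Dependent Scales

Another familiar response to heavy tails is to take longer steps far from the origin. This also fails if only the length of the step is adjusted.

**Theorem 5.1.** *Let $\Pi$ be of Student type and let $\nu$ be a warm start.*

1. *If $p\ge3$, then $\|\nu P^n-\Pi\|_{\rm TV}\gtrsim n^{-a/2}$, uniformly over $n$ and all isotropic kernels. Standard Gaussian RWM attains this order.*
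2. *For vector MpCN with fixed $\rho\in[0,1)$, $\|\nu P^n-\Pi\|_{\rm TV}\gtrsim n^{-a/((p-1)(q-1))}$.*

We need the following estimate, proved in Appendix B.

**Lemma 5.2.** *Let $p\ge3$, and let $\omega$ be uniform on the unit sphere of $M(p,q)$. For all $x$ and $\ell>0$,*
$$\mathbb P\{D(x+\ell\omega)\le D(x)\}\lesssim\frac{D(x)^2}{\ell^2\max(\ell,\sigma_1(x))^2}.$$

*Proof of Theorem 5.1.* For part 1, apply (7) to $f_R$. A move from $x$ to $x+\ell\omega$ contributes only if $D(x)>R$ and $\sigma_1(x)+\ell>R$. Its squared increment is at most $\ell^2/R^2$. Whatever the law of $\ell$, Lemma 5.2 therefore gives
$$\mathcal E(f_R)\lesssim R^{-2}\int\frac{D^2\,1_{\{D>R\}}}{\max(\sigma_1,R)^2}\,t\,dx.$$
Choose $b$ with $\max(0,a-2)<b<a$, and bound the indicator by $(D/R)^b$. By (2),
$$\mathcal E(f_R)\lesssim R^{-2-b}\int_0^\infty\frac{\langle s\rangle^{1+b-a}}{\max(s,R)^2}\,ds\lesssim R^{-a-2}.$$
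Lemma 4.2 with $R=K\sqrt n$ proves the lower bound. Theorem 4.1(3) shows that it is attained.

For part 2, put $m=p+q-1$, so that $r+p=a+m$ and $d-m=(p-1)(q-1)$. On $A_R$ we have $|x|\asymp R$ and $t\asymp R^{-a-m}$. By (2), $A_R$ has volume $\lesssim R^m$.

Choose $\beta<1$ slightly above $m/(a+m)$, so that $b=\beta(a+m)-m$ lies in $(0,\beta d)$. The function $t^\beta$ is the reference density with $a$ replaced by $b$. Hence (2) gives
$$\int t(y)^\beta|y|^{\beta d}(R+|y|)^{-2d}dy\lesssim R^{\beta d-b-2d}.$$
Using (5) and $\min(u,v)\le u^{1-\beta}v^\beta$, we obtain
$$\mathcal E(1_{A_R})\lesssim\int_{A_R}\!\int\frac{\min\{t(x)|x|^d,\,t(y)|y|^d\}}{(|x|+|y|)^{2d}}\,dy\,dx\lesssim R^{m+(1-\beta)(d-a-m)+\beta d-b-2d}=R^{-a-(d-m)}.$$
Apply Lemma 4.2 and (3) with $R=Kn^{1/(d-m)}$ and $K$ large. ∎

## 6 Conclusions and Open Problems

For Student-type targets with at least three columns, no change of increment law improves the polynomial exponent of Gaussian RWM. With two columns the exponent can be doubled, and no more. The results have the following limits.

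(i) The dimensions are fixed, and we have not tracked how the constants depend on them.

(ii) When Gaussian increments are not optimal, the optimal law constructed here depends on $n$. The best logarithmic factors for a single fixed law remain open.

(iii) The lower bounds use reversibility. On the line, a non-reversible guided walk doubles the exponent (Liu et al., 2026). We do not know the optimal matrix rate for such methods.

(iv) For vector MpCN we prove only a lower bound. The matrix MpCN proposal adjusts its whole column covariance to the current state, and none of our lower bounds applies to it.

## Appendix A: Proof of Proposition 4.4

Let $\Lambda$ be the law of $H\xi\eta^\top$, and define
$$\mathcal D(F)=\int|\nabla F|^2t\,dx+\iint(F(x+w)-F(x))^2\min\{t(x),t(x+w)\}\,dx\,\Lambda(dw).$$
We reduce the problem first to this form, then to a tube around the rank-one matrices, and finally to one dimension.

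**Step 1: smoothing.** Choose a smooth $\chi$ with $1_{B(0,1)}\le\chi\le1_{B(0,2)}$. Put
$$Z(x)=\int\chi(x-y)\Pi(dy),\qquad F(x)=Z(x)^{-1}\int f(y)\chi(x-y)\Pi(dy).$$
Definition 2.1 gives $Z\asymp t$. We claim that
$$\int(f-F)^2d\Pi+\mathcal D(F)\lesssim\mathcal E(f).\tag{11}$$
Define
$$E(x,w)=\int_{B(x,2)}\int_{B(x+w,2)}(f(y')-f(y))^2\min\{\pi(y),\pi(y')\}\,dy'dy.$$
On this domain, $\pi(y)\pi(y')\lesssim\min\{\pi(y),\pi(y')\}\max\{t(x),t(x+w)\}$. Jensen's inequality therefore gives
$$(F(x+w)-F(x))^2\min\{t(x),t(x+w)\}\lesssim E(x,w).$$
Likewise, Cauchy–Schwarz applied to
$$\nabla F(x)=Z(x)^{-2}\iint(f(y)-f(y'))\nabla\chi(x-y)\chi(x-y')\,\Pi(dy)\Pi(dy')$$
gives $|\nabla F(x)|^2t(x)\lesssim E(x,0)$.

Integrating $E(x,w)$ over $x$ produces a factor $\lesssim1_{\{|y'-y-w|\le4\}}$. This is at most a constant times the density of $w_0$ at $y'-y-w$. Since $\Lambda(\{0\})\ge1/2$, we conclude that $\mathcal D(F)\lesssim\mathcal E(f)$. Finally, Jensen's inequality gives
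$$(f(x)-F(x))^2\pi(x)\lesssim\int_{B(x,2)}(f(x)-f(y))^2\min\{\pi(x),\pi(y)\}\,dy,$$
which completes the proof of (11).

**Step 2: symmetrisation.** Let $B_0=\{\sigma_1\le2^{k_0+2}\}$, where $k_0$ is fixed in Step 4 and depends only on $p,q,r$. Let $c$ be the Lebesgue mean of $F$ on this bounded convex set. For independent Haar orthogonal matrices $O,O'$ of sizes $p,q$, define
$$\Phi(x)=\big(\mathbb E\,(F(OxO')-c)^2\big)^{1/2}.$$
This is a locally Lipschitz symmetric function of the singular values, bounded by $2\|f\|_\infty$. Its gradient in those variables has norm at most $|\nabla\Phi|$ almost everywhere.

Both $t$ and $\Lambda$ are invariant under $x\mapsto OxO'$. The triangle inequality in $L^2$ therefore gives $\mathcal D(\Phi)\le\mathcal D(F)$. Together with (11) and the Poincaré inequality on $B_0$, this yields
$$\operatorname{Var}_\Pi f\lesssim\mathcal E(f)+\int\Phi^2t,\qquad\mathcal D(\Phi)+\int_{B_0}\Phi^2t\lesssim\mathcal E(f).$$
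By (2), the set where $\sigma_1>2^N$ or $\sigma_2>\sqrt s$ has $t$-mass $\lesssim2^{-aN}+s^{-a-1}$. It thus suffices to prove
$$\int_{\sigma_1\le2^N,\ \sigma_2\le\sqrt s}\Phi^2t\lesssim s\,\mathcal D(\Phi)+\int_{B_0}\Phi^2t.\tag{12}$$

**Step 3: reduction to a tube.** Fix $\sigma_1$, and regard the other singular values as an unordered vector $y\in[0,\infty)^{q-1}$. Set
$$\varpi_*(y)=\prod_{i<j}|y_i^2-y_j^2|\prod_iy_i^{p-q}\langle y_i\rangle^{-(r+p)},\qquad Y_i(y)=\frac{y_i^3}{1+|y|^2}.$$
We have $\partial_iY_i\le3y_i^2/(1+|y|^2)$ and $y_i^4/(1+y_i^2)\ge y_i^2-1$. The first product in $\varpi_*$ contributes $2(q-2)|y|^2/(1+|y|^2)$ to $Y\cdot\nabla\log\varpi_*$. Therefore, almost everywhere,
$$\frac{\operatorname{div}(\varpi_*Y)}{\varpi_*}\le\frac{-a|y|^2+(q-1)(r+p)}{1+|y|^2}\le-\frac a2+C\,1_{\{\max_iy_i\le K\}},$$
where $C$ and $K\ge1$ depend only on $p,q,r$.

Let
$$\zeta(y)=\prod_i(\sigma_1^2-y_i^2)_+\min\{1,(2-y_i/\sqrt s)_+\}.$$
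This function is nonincreasing in each coordinate, so $Y\cdot\nabla\zeta\le0$. The field $\Phi^2\zeta\varpi_*Y$ is Lipschitz and compactly supported, and its normal component vanishes on the faces of the orthant. Its divergence integrates to zero, which gives
$$\frac a2\int\Phi^2\zeta\varpi_*\le2\int|\Phi||\nabla_y\Phi||Y|\,\zeta\varpi_*+C\int_{\max_iy_i\le K}\Phi^2\zeta\varpi_*.$$
On the support of $\zeta$ we have $|Y|\lesssim\sqrt s$. Apply Young's inequality to the first term on the right, multiply by $\sigma_1^{p-q}\langle\sigma_1\rangle^{-(r+p)}$, and integrate over $\sigma_1\le2^N$. The result is
$$\int_{\sigma_1\le2^N,\ \sigma_2\le\sqrt s}\Phi^2t\lesssim s\int|\nabla\Phi|^2t+\int_{\sigma_1\le2^N,\ \sigma_2\le K}\Phi^2t.\tag{13}$$

**Step 4: averaging across the tube.** Fix $k_0$ with $2^{k_0}\ge2(K+1)$, and let
$$\mathcal T=\{\sigma_1\ge2^{k_0},\ \sigma_2<K+1\}.$$
On $\mathcal T$ we have $\varpi(\sigma_1,y)\asymp\sigma_1^{-a-1}\mathsf m(y)$. Here $\mathsf m$ is the probability density on $\{K+1>y_1>\dots>y_{q-1}>0\}$ proportional to
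$$\prod_{i<j}(y_i-y_j)(y_i+y_j)\prod_iy_i^{p-q}.$$
This density is log-concave, and every log-concave probability density satisfies a Poincaré inequality (Bobkov, 1999). With $g(z)=\int\Phi(z,y)\mathsf m(y)dy$, that inequality and Jensen's inequality give
$$\int_{\mathcal T}(\Phi-g(\sigma_1))^2t+\int_{2^{k_0}}^\infty g'(z)^2z^{-a-1}dz\lesssim\mathcal D(\Phi).\tag{14}$$

**Step 5: motion along the tube.** For $k\ge k_0$, let $\bar g_k$ and $V_k$ be the mean and variance of $g$ under the uniform law on $I_k=[2^k,2^{k+2}]$. We claim that
$$\sum_{k\ge k_0}2^{-ak}V_k/\tau_k\lesssim\mathcal D(\Phi).\tag{15}$$
The Poincaré inequality on an interval gives $V_k\lesssim2^k\int_{I_k}g'^2$. With (14), this proves (15) with $4^k$ in place of $\tau_k$. If $q\ge4$, then $\tau_k=4^k$ and (15) follows.

For $q\in\{2,3\}$, we must also prove (15) with $T(2^k)/\lambda_k$ in place of $\tau_k$. By (14) and the triangle inequality,
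$$\iint_{x,\,x+w\in\mathcal T}\big(g(\sigma_1(x+w))-g(\sigma_1(x))\big)^2\min\{t(x),t(x+w)\}\,dx\,\Lambda(dw)\lesssim\mathcal D(\Phi).\tag{16}$$
We bound from below the contribution of the $k$th component of $\Lambda$.

Fix $x$ with $\sigma_1=z\in I_k$ and $\sigma_2\le K$, and with leading singular vectors $u,v$. Let $\theta$ be the sine of the angle between $\xi$ and $u$, and $\phi$ the sine of the angle between $\eta$ and $v$. Put $\delta=2^{-k-3}$. Call $(\xi,\eta)$ *good* if both angles are less than $\pi/6$ and $\theta\phi<\delta$. The probability of a good pair is at least a constant times
$$\int_{2\delta}^{1/2}\theta^{p-2}(\delta/\theta)^{q-1}d\theta\asymp1/T(2^k).\tag{17}$$
This integral produces the logarithmic gain when $p=q$.

For a good pair and $0\le h\le2^{k+3}$, put $x_h=x+h\xi\eta^\top$. Testing against $u$ and $v$, and using the triangle inequality, gives
$$z+h/2\le\sigma_1(x_h)\le z+h.$$
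The matrix $zuv^\top+h\xi\eta^\top$ has largest singular value at least $z$, and the product of its first two singular values is $zh\theta\phi$. Its second singular value is therefore less than one. It differs from $x_h$ by at most $K$ in operator norm, so $\sigma_2(x_h)<K+1$. Thus $x_h\in\mathcal T$ and $t(x_h)\asymp t(x)$.

The map $h\mapsto\sigma_1(x_h)$ is 1-Lipschitz, and its range contains $[z,2^{k+2}]$. Hence
$$\int_0^{2^{k+3}}\big(g(\sigma_1(x_h))-g(z)\big)^2dh\ge\int_z^{2^{k+2}}(g(z')-g(z))^2dz'.$$
The $N(0,4^k)$ density is $\gtrsim2^{-k}$ on this range of $h$. The $t$-mass of $\{\sigma_1\in dz,\ \sigma_2\le K\}$ is $\asymp2^{-(a+1)k}dz$. By (17), the $k$th component of $\Lambda$ contributes to (16) at least a constant times
$$\frac{\lambda_k}{T(2^k)}\,2^{-(a+2)k}\iint_{z<z',\ z,z'\in I_k}(g(z')-g(z))^2dz\,dz'\asymp\frac{\lambda_k}{T(2^k)}\,2^{-ak}V_k.$$
Summing over $k$ proves (15).

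**Step 6: summation over scales.** If $N<k_0$, then (13) already implies (12). Assume $N\ge k_0$.

The intervals $I_k$ and $I_{k+1}$ overlap in a fixed fraction of each, so $(\bar g_{k+1}-\bar g_k)^2\lesssim V_k+V_{k+1}$. Moreover,
$$2^{-ak/2}|\bar g_k-\bar g_{k_0}|\le\sum_{j=k_0}^{k-1}2^{-a(k-j)/2}\,2^{-aj/2}|\bar g_{j+1}-\bar g_j|.$$
Young's convolution inequality, (15) and $s\ge\max_{k\le N}\tau_k$ now give
$$\int_{2^{k_0}}^{2^N}g^2z^{-a-1}dz\lesssim\sum_{k=k_0}^N2^{-ak}(\bar g_k^2+V_k)\lesssim\bar g_{k_0}^2+\sum_{k=k_0}^N2^{-ak}V_k\lesssim\int_{B_0}\Phi^2t+s\,\mathcal D(\Phi).$$
In the last step we bounded $\bar g_{k_0}^2$ by Jensen's inequality. Together with (14), this controls the last term of (13) and proves (12). ∎

## Appendix B: Proof of Lemma 5.2

Write $y=x+\ell\omega$, $\sigma_i=\sigma_i(x)$ and $\mu=\max(\ell,\sigma_1)$. We first show that, for every $h>0$,
$$\mathbb P\{\sigma_1(y)\sigma_2(y)\le h\}\lesssim\frac{h^2}{\ell^2\mu^2}+\frac{\sigma_2^2}{\ell^2}.\tag{18}$$

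By orthogonal invariance, we may assume that the first two columns of $x$ are $\sigma_1e_1$ and $\sigma_2e_2$. Let $\omega_i$ and $y_i$ denote the columns of $\omega$ and $y$. The event in (18) implies $|y_1\wedge y_2|\le h$, and hence
$$\operatorname{dist}(\omega_2,\mathbb Ry_1)\le(h/|y_1|+\sigma_2)/\ell.$$
Condition on $\omega_1$, and put $b=|\omega_1|$. The remaining columns are jointly uniform on a sphere of radius $(1-b^2)^{1/2}$ in $\mathbb R^{p(q-1)}$. Since $p\ge3$, the last display confines at least two orthogonal coordinates. The probability in (18) is therefore at most a constant times
$$\ell^{-2}\,\mathbb E\left[\frac{h^2|y_1|^{-2}+\sigma_2^2}{1-b^2}\right].$$
The density of $b$ is proportional to $b^{p-1}(1-b^2)^{p(q-1)/2-1}$, which is at most $b^2(1-b^2)^{1/2}$. This gives the second term of (18).

For the first term, let $\vartheta$ be the angle between $\omega_1$ and $e_1$, which is independent of $b$. We have both $|y_1|\ge\mu b\sin\vartheta$ and $|y_1|\ge|\sigma_1-\ell b|$. Thus
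$$|y_1|^{-2}\le(\mu b\sin\vartheta)^{-7/4}\,|\sigma_1-\ell b|^{-1/4}.$$
Since $p\ge3$, $\mathbb E(\sin\vartheta)^{-7/4}$ is finite. Also $\int_0^1|\sigma_1-\ell b|^{-3/4}db\lesssim\mu^{-3/4}$, as one sees by treating $\sigma_1\ge2\ell$ and $\sigma_1<2\ell$ separately. Hölder's inequality with exponents $3/2$ and $3$ then gives
$$\mathbb E\frac{|y_1|^{-2}}{1-b^2}\lesssim\mu^{-7/4}\int_0^1(1-b)^{-1/2}|\sigma_1-\ell b|^{-1/4}db\lesssim\mu^{-2}.$$
This proves (18).

Now take $h=D(x)$, and note that $D(y)\le h$ implies $\sigma_1(y)\sigma_2(y)\le h$. If $|x|>\ell/2$, then $\mu\lesssim\sigma_1$. Hence $\sigma_2\lesssim h/\mu$, and (18) gives the lemma.

If $|x|\le\ell/2$, then $\mu=\ell$ and $\ell/2\le|y|\le3\ell/2$. The direction $y/|y|$ has density $(|y|/\ell)^{pq-1}/\cos\angle(y,\omega)$ with respect to the uniform law. This density is bounded, because the cosine is at least $\sqrt3/2$. Applying (18) with $x=0$ and $\ell=1$, we obtain
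$$\mathbb P\{\sigma_1(y)\sigma_2(y)\le h\}\lesssim\mathbb P\{\sigma_1(\omega)\sigma_2(\omega)\le4h/\ell^2\}\lesssim h^2/\ell^4.\qquad∎$$
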